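\documentclass{article}
\usepackage[totalwidth=13.0cm,totalheight=20.0cm]{geometry}
\usepackage{latexsym,amsthm,amsmath,amssymb,url}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\MLE}{\textsc{Max Lin-2 Excess}}

\begin{document}

\title{Note on the Inapproximability of\\ Max Lin-2 above Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Consider $m$ linear equations over $\F_2$ with distinct left-hand sides and positive integral weights of sum $W$. The excess of an assignment is the weight it satisfies minus the weight it falsifies. If no variable occurs in more than $\rho$ equations, a greedy argument of Crowston, Gutin and Jones (Inform. Process. Lett. 110, 2010) yields an assignment of excess at least $W/(2\rho)$, and so approximates the maximum excess within $2\rho$.

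We show that this ratio is optimal up to a factor $O(\log\rho)$, unless P $=$ NP. For every small $\eps>0$ and every sufficiently large fixed $\rho$, it is NP-hard to distinguish maximum excess at least $(1-\eps)W$ from maximum excess $O_\eps(W\log\rho/\rho)$. The hard systems have $O(\log\rho)$ variables per equation and weights $O_\eps(\log\rho)$. The reduction of Trevisan (STOC 2001) stops at $W/\sqrt\rho$.

We also determine the approximability in terms of $m$ for equations of unrestricted length. For weighted systems, the known polynomial-time ratio $O(m/\log m)$ cannot be improved to $o(m/\log m)$ under the Exponential Time Hypothesis. If all weights are 1, the right exponent is $2/3$: random sampling achieves ratio $m^{2/3}$, and ratio $m^{2/3-\eps}$ is NP-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $S$ be a system of $m$ weighted linear equations over $\F_2$, of total weight $W$. The \emph{excess} of an assignment is the weight of the satisfied equations minus the weight of the falsified ones, and $\ex(S)$ denotes the maximum excess. Thus $\ex(S)\ge k$ means that weight $(W+k)/2$ can be satisfied, whereas a random assignment satisfies $W/2$ on average. An algorithm has \emph{ratio} $R$ if it returns an assignment of excess at least $\ex(S)/R$. We write $\rho$ for an upper bound on the number of equations containing any one variable.

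As an example, take $d$ variables and require every nonempty sum of them to equal 1, with weight 1. Here $\rho=2^{d-1}$ and $m=2\rho-1$. The zero assignment falsifies everything, and every other assignment has excess 1. So disjoint copies of this system, which appear in \cite{CFG}, show that no general lower bound on $\ex(S)$ can be much larger than $m/(2\rho)$. The example says nothing about approximation, because its optimum is easy to find. The algorithmic question is whether one can get well beyond $m/(2\rho)$ when the optimum is far larger, for instance when almost all equations can be satisfied.

H{\aa}stad and Venkatesh \cite{HV} began the study of approximating the maximum excess. They obtained ratio $O(\sqrt m)$ for equations of bounded length. For general systems they left a gap between hardness $m^{1/2-\eps}$ and a randomized algorithm of ratio $O(m/\log m)$. Mahajan et al.\ \cite{MRS} asked whether $\ex(S)\ge k$ can be decided in fixed-parameter time. Crowston, Gutin and Jones \cite{CGJ} settled the case $\rho=o(m)$ by showing that greedy elimination reaches excess $k$ whenever $m>2\rho(k-1)$, however long the equations are. The general question was answered positively in \cite{CFG}.

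For equations of bounded length, excess $\Omega(m/\rho)$ had been obtained by H{\aa}stad \cite{H00}. Barak et al.\ \cite{Barak} improved this to $\Omega(m/\sqrt\rho)$ for unweighted systems whose equations have a fixed odd length. This matches the hardness result of Trevisan \cite{Trevisan} for length three. The recent limits of Kramer et al.\ \cite{KSE} are also at the scale $m/\sqrt\rho$. We know of no published inapproximability factor of larger order than $\sqrt\rho$ or $\sqrt m$, even for long equations.

In this note we show that the greedy ratio is nearly the best possible for weighted equations of logarithmic length. Theorem~\ref{thm:rho} gives NP-hardness within $\Omega(\rho/\log\rho)$ for all large fixed $\rho$, on almost satisfiable systems. A factor $O(\log\rho)$ remains between this and the upper bound. In terms of $m$ we close the gap of \cite{HV}: the order $m/\log m$ is optimal under the Exponential Time Hypothesis (Theorem~\ref{thm:eth}), and ratio $m^{1-\eps}$ is NP-hard already for weights $O(1/\eps)$ (Theorem~\ref{thm:bw}). Weights cannot be dropped from these two results. For distinct equations of weight 1 we give a randomized algorithm of ratio $m^{2/3}$, and we use quadrics over finite fields to show that any smaller exponent is NP-hard (Theorem~\ref{thm:unit}).

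\section{Max Lin-2 Excess with Bounded Occurrences}\label{sec:rho}

We write equations multiplicatively. Variables take values in $\{-1,1\}$, and $x^\al=\prod_{i\in\al}x_i$ for $\al\subseteq[n]=\{1,\ldots,n\}$. Logarithms are to base 2, and $|S|$ is the length of the encoding of $S$.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\MLE

\smallskip
\emph{Instance:} A system $S$ of $m\ge1$ equations $x^{\al_j}=b_j$, where $\al_1,\ldots,\al_m$ are distinct nonempty subsets of $[n]$, $b_j\in\{-1,1\}$, and the $j$th equation has a positive integral weight $w_j$.

\smallskip
\emph{Task:} Maximize the excess $f(x)=\sum_{j}w_jb_jx^{\al_j}$ over $x\in\{-1,1\}^n$.
\smallskip
\end{minipage}~}
\end{center}

Instances correspond exactly to nonzero multilinear polynomials with integer coefficients and no constant term, and we describe our systems in this way. Products are expanded using $x_i^2=1$, and like terms are collected. Collecting terms is Reduction Rule 2 of \cite{CGJ}, and $m$ and $W=\sum_jw_j$ always refer to the system after this step.

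We begin with the upper bound. Regard subsets of $[n]$ as vectors in $\F_2^n$. For a subspace $U$, let $f_U$ be the sum of those terms of $f$ for which $\al_j\in U$.

\begin{lemma}\label{lem:round}
Given a basis of $U$ and an assignment $a$, we can find in polynomial time an assignment of excess at least $f_U(a)$.
\end{lemma}
\begin{proof}
Consider the assignments $x$ with $x^\al=a^\al$ for all $\al\in U$. On this set $x^\beta$ has mean zero whenever $\beta\notin U$, so $f$ has mean $f_U(a)$. Enlarging $U$ by one dimension splits the set into two halves. Gaussian elimination gives a point of each half, and hence the mean of $f$ on it. Keep the better half, and repeat until one point is left.
\end{proof}

The next algorithm is that of \cite{CGJ}, modified to prefer heavy equations. Call an equation \emph{available} if it contains no marked variable and no other left-hand side lies in the same coset of $U$ as its own.

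\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Algorithm $\cal A$}
\begin{enumerate}
\item Start with the zero subspace $U$ and with nothing marked.
\item While some equation is available, mark a heaviest such equation and one of its variables, and extend $U$ by its left-hand side.
\item Find an assignment $a$ satisfying the marked equations, and apply Lemma~\ref{lem:round}.
\end{enumerate}
\smallskip
\end{minipage}~}
\end{center}

The counting argument in the following proof is from \cite[Theorem 2]{CGJ}.

\begin{lemma}\label{lem:greedy}
Algorithm $\cal A$ returns an assignment of excess at least $W/(2\rho)$. In particular, it has ratio $2\rho$.
\end{lemma}
\begin{proof}
A nonempty sum of marked left-hand sides contains the variable marked with the earliest of them. Hence the marked equations are linearly independent, and each coset of $U$ has at most one member without marked variables. Each iteration adds one coset to $U$, and this coset contains exactly one left-hand side. So $f_U(a)$ is the total marked weight.

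After $t$ iterations, at most $\rho t$ equations contain a marked variable, and at most $\rho t$ others share a coset with one of these. All remaining equations are available. If $w_1\ge\cdots\ge w_m$, the marked weight is therefore at least $w_1+w_{2\rho+1}+w_{4\rho+1}+\cdots\ge W/(2\rho)$.
\end{proof}

For the lower bound, fix $\eta$ such that $1/\eta$ is an integer, $1/\eta\ge30$. For a real vector $v$, let $\bar v$ be the mean of its entries, and let $\one$ be the all-ones vector. We use two known facts.

First, there is an integer $D=(1/\eta)^{O(1)}$, $D\ge2$, with the following property. For every $M$ one can construct in polynomial time a symmetric $M\times M$ matrix $H$ of nonnegative integers, with row sums $D$, such that $P=H/D$ satisfies
\begin{equation}\label{eq:exp}
\|Pv-\bar v\one\|_2\le\eta\|v\|_2\qquad\text{for all }v\in\mathbb R^M.
\end{equation}
We call $H$ an \emph{expander}. It can be obtained by adding loops to a constant-degree expander graph on $M$ vertices and taking a power; see \cite[Section 2]{Dinur}.

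Second, let $y=(y_1,\ldots,y_M)$ be a list of monomials $\pm x_ax_bx_c$, each in three distinct variables, with repetitions allowed. H{\aa}stad \cite{H01} proved that it is NP-hard to distinguish the case in which $\bar y\ge1-\eta$ for some assignment from the case in which $\bar y\le\eta$ for all assignments. We need the following standard variant.

\begin{lemma}\label{lem:base}
For such lists in which every variable occurs $D^3$ times, it is NP-hard to distinguish between
\begin{quote}
{\sc yes}: $\bar y\ge1-\eta$ for some assignment;\\
{\sc no}: $\bar y\le4\eta$ for all assignments.
\end{quote}
\end{lemma}
\begin{proof}
Start with an instance of H{\aa}stad's problem. Let $O_i$ be the set of indices $j$ such that $y_j$ contains $x_i$. Introduce copies $x_{i,l}$, $l\in O_i$, and an expander $H^i$ indexed by $O_i$. In $y_j$, replace each $x_i$ by $\sum_lH^i_{jl}x_{i,l}$, and expand the product into $D^3$ signed monomials. Every copy occurs $D^3$ times in the resulting list. Giving all copies the value of the original variable preserves the mean of the list.

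Conversely, take any assignment to the copies. Let $\xi_i$ be the mean of the copies of $x_i$, and put $\xi_{i,j}=D^{-1}\sum_lH^i_{jl}x_{i,l}$. These numbers lie in $[-1,1]$. By (\ref{eq:exp}) and the Cauchy--Schwarz inequality, $\sum_{j\in O_i}|\xi_{i,j}-\xi_i|\le\eta|O_i|$. Since $\sum_i|O_i|=3M$, the mean of the new list is at most $\bar y(\xi)+3\eta$. By multilinearity, $\bar y(\xi)$ is at most the maximum of $\bar y$ over assignments.
\end{proof}

We also need a small-bias set, in the sense of Naor and Naor \cite{NN}.

\begin{lemma}\label{lem:bias}
For $d\ge1$ and $N=4d/\eta^2$ there are $\beta_1,\ldots,\beta_N\subseteq[d]$ such that $J(z)=N^{-1}\sum_iz^{\beta_i}$ satisfies $|J(z)|\le\eta$ for all $z\in\{-1,1\}^d$ other than $\one$.
\end{lemma}
\begin{proof}
Choose the sets independently and uniformly. By Hoeffding's inequality, a given $z\ne\one$ violates the bound with probability at most $2e^{-2d}<2^{-d}$.
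\end{proof}

Given an instance $y_1,\ldots,y_M$ of Lemma~\ref{lem:base}, introduce a block $z_j=(z_{j,1},\ldots,z_{j,d})$ of new variables for each $j\in[M]$. Take an $M\times M$ expander $H$, and define
\[
G_j=\prod_{i=1}^d(1+z_{j,i}),\qquad Y_j=\sum_{l=1}^MH_{jl}\,y_l,\qquad Z_j=N\sum_{l=1}^MH_{jl}\,J(z_l).
\]
These are sums of $2^d$, $D$ and $DN$ signed monomials, counted with multiplicity. Put $K=D^2N$ and $T=7\eta K$; note that $T$ is an integer and $T\le K$. Our system is
\begin{equation}\label{eq:main}
f=\sum_{j=1}^M\bigl(G_jY_jZ_j-T(G_j-1)\bigr).
\end{equation}
It has no constant term, since every monomial of $G_jY_jZ_j$ contains three $x$-variables.

Call block $j$ \emph{active} if $z_j=\one$. The term $-T(G_j-1)$ is a weighted copy of the example in Section~\ref{sec:intro}. It contributes $T$ if the block is inactive, and a large penalty otherwise. An active block can recover this penalty only if many of its neighbours in $H$ are active. Testing a neighbour $l$ by a factor $G_l$ would multiply the number of occurrences by another $2^d$. The factor $J(z_l)$ performs nearly the same test with only $O(d)$ monomials.

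\begin{lemma}\label{lem:gap}
In the {\sc yes} case, $\max f\ge(1-8\eta)2^dKM$. In the {\sc no} case, $\max f\le TM$.
\end{lemma}
\begin{proof}
Fix an assignment. Let $A$ be the set of active blocks, let $u$ be its indicator vector, and put $v_j=J(z_j)$. Then $G_j=2^du_j$ and $|v_j-u_j|\le\eta$, and
\begin{equation}\label{eq:value}
f=TM+2^dK\sum_{j\in A}\bigl((Py)_j(Pv)_j-7\eta\bigr).
\end{equation}
In the {\sc yes} case, make all blocks active and choose $x$ with $\bar y\ge1-\eta$. Then $Pv=\one$ and $\sum_j(Py)_j=M\bar y$, which gives the first claim.

In the {\sc no} case, put $a=|A|/M$. Using $|(Py)_j|\le1$, and then (\ref{eq:exp}) and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\sum_{j\in A}(Py)_j(Pv)_j
&\le\eta|A|+\sum_{j\in A}|(Pu)_j-a|+a\sum_{j\in A}(Py)_j\\
&\le\eta|A|+\eta|A|+a\bigl(4\eta|A|+\eta\sqrt{|A|M}\bigr).
\end{align*}
Since $a\sqrt{|A|M}=\sqrt a\,|A|\le|A|$, this is at most $7\eta|A|$. Now (\ref{eq:value}) gives $f\le TM$.
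\end{proof}

\begin{theorem}\label{thm:rho}
For every $\eps\in(0,1/2]$ there is $C=(1/\eps)^{O(1)}$ such that, for every fixed integer $\rho\ge C^3$, it is NP-hard to distinguish between
\[
\ex(S)\ge(1-\eps)W\qquad\text{and}\qquad\ex(S)\le\frac{C\log\rho}{\rho}\,W.
\]
This holds for systems in which the equations containing any given variable have total weight at most $\rho$, and every equation has at most $2\log\rho$ variables and weight at most $C\log\rho$.

Consequently, there is $c>0$ such that for all large $\rho$ it is NP-hard to approximate {\MLE}, with at most $\rho$ occurrences per variable, within $c\rho/\log\rho$.
\end{theorem}
\begin{proof}
Let $\eta=1/\lceil15/\eps\rceil$, $C_0=4D^5/\eta^2$ and $C=8C_0$. Choose the largest integer $d$ with $C_0d2^d\le\rho$. Then $1\le d\le\log\rho-2$ and $D^3K=C_0d$. As $d$ is a constant, the system (\ref{eq:main}) can be built deterministically in polynomial time.

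We count signed monomials in (\ref{eq:main}) before like terms are collected. An $x$-variable occurs in $D^3K2^d\le\rho$ of them. A variable of block $j$ occurs in at most $(K+T)2^d$ of them through $G_j$, and in at most $K2^d$ through the factors $Z_l$. The sum is at most $3K2^d\le\rho$. Each monomial has at most $2d+3\le2\log\rho$ variables.

An equation without $x$-variables has weight exactly $T$. Any other equation has weight at most $D^3K$. Indeed, to produce it there are at most $D^3\cdot D$ choices of $j$ together with a term of $Y_j$, then $DN$ choices of a term of $Z_j$, and the term of $G_j$ is determined. So all weights are at most $C\log\rho$. We also have
\[
TM(2^d-1)\le W\le(1+7\eta)2^dKM.
\]
By Lemma~\ref{lem:gap}, in the {\sc yes} case $\ex(S)/W\ge(1-8\eta)/(1+7\eta)\ge1-15\eta\ge1-\eps$. In the {\sc no} case $\ex(S)/W\le1/(2^d-1)$. By the choice of $d$,
\[
\rho<C_0(d+1)2^{d+1}\le8C_0d(2^d-1),
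\]
so $1/(2^d-1)\le C\log\rho/\rho$. For the last assertion take $\eps=1/2$.
\end{proof}

Thus, even if all but an $\eps$ fraction of the weight can be satisfied, it is NP-hard to exceed the guarantee of Lemma~\ref{lem:greedy} by more than a factor $O_\eps(\log\rho)$. We cannot take $\eps=0$, because satisfiable systems are solved by Gaussian elimination. Since the theorem bounds the total weight at each variable, it also applies to unweighted lists of equations with repetitions allowed. We do not know whether ratio $O(\rho/\log\rho)$ is achievable.

\section{Weighted Max Lin-2 Excess}\label{sec:weighted}

We now drop the bound on occurrences and measure the ratio in terms of $m$. Here the logarithm is exactly right. The next lemma gives a deterministic form of the $O(m/\log m)$ bound of \cite{HV}.

\begin{lemma}\label{lem:upper}
For every integer $t$ with $1\le t\le m$, ratio $2m/t$ can be achieved in time $2^t|S|^{O(1)}$.
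\end{lemma}
\begin{proof}
For $i=0,\ldots,t$ we construct a probability distribution on at most $m+1$ subspaces $U$ of dimension at most $i$, such that each $\al_j$ lies in $U$ with probability exactly $p_i=1-(1-1/m)^i$. For $i=0$ take the zero subspace.

Given $U$, at most $m$ cosets other than $U$ contain a left-hand side. Adjoin one of them to $U$, each with probability $1/m$, and leave $U$ unchanged with the remaining probability. A left-hand side outside $U$ enters with probability exactly $1/m$, as required. The conditions on the new distribution are $m+1$ linear equations with coefficients 0 and 1. Passing to a basic feasible solution reduces its support to at most $m+1$ subspaces in polynomial time.

If $x^*$ is optimal, the mean of $f_U(x^*)$ under the final distribution is $p_t\,\ex(S)\ge t\,\ex(S)/(2m)$. For each $U$ in the support, maximize $f_U$ by trying all values of the monomials in a basis of $U$. Then apply Lemma~\ref{lem:round}.
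\end{proof}

By the Sparsification Lemma \cite{IPZ}, the Exponential Time Hypothesis (ETH) is equivalent to the following statement: for some $\gamma>0$, satisfiability of 3-CNF formulas with $L$ clauses cannot be decided in time $O(2^{\gamma L})$. Bitansky et al.\ \cite{BHIRW} showed how algebraic-geometry codes give gap instances of linear size for linear equations. Lemma~\ref{lem:lin} is a form of their result, and we include a proof.

For a linear code $\cal C$, let ${\cal C}^2$ be the span of the coordinatewise products $c*c'$ of its codewords. Given $L$, one can construct in polynomial time a linear code ${\cal C}\subseteq\F_{64}^N$ with $12L\le N=O(L)$ and dimension at least $N/6$, such that ${\cal C}^2$ has minimum distance at least $N/3$. Indeed, take the one-point code of degree $\lfloor N/3\rfloor$ on a curve of genus at most $N/7$ from the Garcia--Stichtenoth tower \cite{GS}. A generator matrix can be computed by the algorithm of \cite{Shum}.

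\begin{lemma}\label{lem:lin}
There are a constant $\Lambda$ and a polynomial-time algorithm that turns a 3-CNF formula with $L$ clauses into a multilinear polynomial $g$ with the following properties. The coefficients of $g$ are integers whose absolute values sum to at most $\Lambda L$. If the formula is satisfiable then $\max g\ge L$, and otherwise $\max g\le0$.
\end{lemma}
\begin{proof}
A clause says that a product $uvw$ of three affine forms over $\F_2$ vanishes. With a new variable $s$ this becomes $uv=s$ and $sw=0$. So the formula is satisfiable if and only if a system $a_i(\xi)b_i(\xi)=c_i(\xi)$, $i\in[2L]$, has a solution, where all forms are affine over $\F_2$.

Take $\cal C$ as above. After permuting coordinates, there is a linear map $e:\F_{64}^{2L}\to{\cal C}$ with $e(v)_i=v_i$ for $i\le2L$. Consider the pairs $(\xi,\omega)$ with $\omega\in{\cal C}^2$ and $\omega_i=c_i(\xi)$ for $i\le2L$. They form an affine space over $\F_2$, which is nonempty because we may take $\omega=e(c(\xi))*e(\one)$. Parametrize this space by $O(L)$ free bits; written as signs, they are the variables of $g$.

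Let $\nu$ be the number of nonzero coordinates of $\omega-e(a(\xi))*e(b(\xi))$. If the formula is satisfiable, then $\nu=0$ at some point. Otherwise this word of ${\cal C}^2$ is always nonzero, so $\nu\ge N/3\ge L$ everywhere. Whether a given coordinate is nonzero depends on 18 affine forms in the free bits. The Fourier coefficients of a $\{0,1\}$-valued function of 18 signs are integer multiples of $2^{-18}$ and lie in $[-1,1]$. Hence $g=2^{18}(L-\nu)$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:eth}
For every $a\ge1$, {\MLE} can be approximated in time $|S|^{a+O(1)}$ within $2m/(a\log m)$ for all large $m$. Under ETH there is $\delta>0$ such that, for every $a\ge1$, no $O(|S|^a)$-time algorithm has ratio $\delta m/(a\log m)$ for all large $m$. In particular, under ETH no polynomial-time algorithm has ratio $o(m/\log m)$.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:upper} with $t=\lceil a\log m\rceil$. For the second, put $\delta=\gamma/(5\Lambda^2)$ and suppose that such an algorithm exists. Given a formula, compute $g$ by Lemma~\ref{lem:lin}, and let $g_0$ be its constant term. If $g$ is the zero polynomial, the formula is unsatisfiable. If $g_0>0$, it is satisfiable. Otherwise let $d=\lceil\gamma L/(2a)\rceil$ and form the system
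\[
f(x,z)=g(x)\prod_{i=1}^d(1+z_i)-g_0.
\]
It has $2^d-1\le m\le\Lambda L2^d$ equations. Its maximum excess is at least $2^dL$ if the formula is satisfiable, and at most $-g_0\le\Lambda L$ otherwise.

For large $L$ we have $\log m\ge\gamma L/(4a)$, so the ratio of the algorithm is at most $4\delta\Lambda2^d/\gamma<2^d/\Lambda$. Thus it returns excess greater than $\Lambda L$ exactly when the formula is satisfiable. Building the system and running the algorithm take time $2^{ad}L^{O(a)}=O(2^{\gamma L})$, contrary to ETH.
\end{proof}

The systems in this proof have weights $O(a\log m)$. Constant weights already give almost the same bound, and P $\ne$ NP is then the only assumption needed. We first set up notation that is also used in Section~\ref{sec:unit}.

Let $q$ be a power of 2 and let $\psi(t)=(-1)^{\mathrm{Tr}\,t}$, where $\mathrm{Tr}$ is the trace from $\F_q$ to $\F_2$. Encode $z\in\F_q^s$ by $s\log q$ variables, using a basis over $\F_2$. The functions $z\mapsto\psi(\al\cdot z)$, $\al\in\F_q^s$, are precisely the $q^s$ distinct monomials in these variables. For $A\subseteq\F_q^s$, put
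\[
\widehat A(z)=\sum_{\al\in A}\psi(\al\cdot z).
\]
If $A$ is a subspace, then $\widehat A(z)$ equals $|A|$ for $z\in A^\perp$ and 0 elsewhere.

Given a simple graph with $M$ edges, take a variable $x_v$ for each vertex, and put $y_j=-x_vx_{v'}$ for the $j$th edge $vv'$. Then $\sum_j(y_j-1)=-2\nu(x)$, where $\nu(x)$ is the number of uncut edges. Deciding whether $\min\nu\le t$, for a given $t$ with $0\le t<M$, is the NP-complete Max Cut problem \cite{GJS}.

\begin{theorem}\label{thm:bw}
For every fixed integer $s\ge3$ it is NP-hard to approximate {\MLE} within $(m/3)^{1-2/s}$, even if all weights are at most $2s-3$.
\end{theorem}
\begin{proof}
Take a Max Cut instance with $M_0$ edges and threshold $t$, and let $q$ be the least power of 2 with $q\ge2M_0+2$. Add $q/2-1-t$ disjoint triangles. The new graph has $M\le2q$ edges, and the question becomes whether $\min\nu\le q/2-1$.

Choose $a_1,\ldots,a_M\in\F_q$, using each element at most twice. Let $L_j\subseteq\F_q^s$ consist of the coefficient vectors of the polynomials of degree less than $s$ that vanish at $a_j$. With $V=\F_q^s$, define
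\[
f(x,z)=\sum_{j=1}^M\widehat{L_j}(z)(y_j-1)+\widehat V(z)+M-1.
\]
This polynomial has no constant term and at most $3q^s$ terms. Terms containing $x$-variables have coefficient $\pm1$. A nonzero $\al$ lies in at most $2(s-1)$ of the spaces $L_j$, so every other coefficient lies between $3-2s$ and 1.

If $z\ne0$, then $f\le M-1$. Also $f(x,0)=q^{s-1}(q-2\nu(x))+M-1$. Hence $\ex(S)\ge2q^{s-1}$ for a {\sc yes}-instance and $\ex(S)<2q$ for a {\sc no}-instance. Finally, $q^{s-2}\ge(m/3)^{1-2/s}$.
\end{proof}

\section{Unweighted Max Lin-2 Excess}\label{sec:unit}

Call a system \emph{unweighted} if all its weights are 1; recall that its left-hand sides are distinct. Such systems can be approximated much better, because cubing the coefficients of $f$ does not change them. Entrywise powers are used in the same spirit in the Krein conditions for strongly regular graphs \cite{BVM} and in the work of Jin et al.\ \cite{JMTZ} on least eigenvalues.

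\begin{lemma}\label{lem:cube}
If $S$ is unweighted, a uniformly random assignment has excess at least $\ex(S)^{1/3}$ with probability at least $1/(24m^3)$.
\end{lemma}
\begin{proof}
Let $x^*$ be optimal, let $k=\lceil\ex(S)^{1/3}\rceil-1$, and write $g=k-f=\sum_\al g_\al x^\al$. Choose $x$ and $x'$ independently and uniformly, and let $x''$ be the coordinatewise product of $x$, $x'$ and $x^*$. By orthogonality of monomials,
\[
\mathbb E\bigl[g(x)g(x')g(x'')\bigr]=\sum_\al g_\al^3(x^*)^\al=k^3-f(x^*)\le-1.
\]
Since $|g|\le2m$, the product is negative with probability at least $1/(8m^3)$. When it is negative, so is one of its factors. Each of $x$, $x'$ and $x''$ is uniform, so $f(x)>k$ with probability at least $1/(24m^3)$. As $f$ is integer-valued, $f(x)>k$ implies $f(x)\ge\ex(S)^{1/3}$.
\end{proof}

To show that the cube root cannot be improved, we replace the overlapping subspaces in the proof of Theorem~\ref{thm:bw} by disjoint sets. For $q$ a power of 2 and $\lambda\in\F_q$, let
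\begin{align*}
Q_\lambda&=\{(u,v,w)\in\F_q^3:\ uv+w^2+w=\lambda\},\\
A_\lambda&=\{t(u,v,w,1):\ t\in\F_q\setminus\{0\},\ (u,v,w)\in Q_\lambda\},\\
B&=\{\al\in\F_q^4\setminus\{0\}:\ \al_4=0\}.
\end{align*}
The sets $A_\lambda$ and $B$ partition $\F_q^4\setminus\{0\}$. The set $Q_\lambda$ is the affine part of a quadric, hyperbolic if $\psi(\lambda)=1$ and elliptic if $\psi(\lambda)=-1$. Plane sections of such quadrics are classical (see \cite{CK}). We need the fact that the two types deviate from the average in opposite directions, and we verify it directly.

\begin{lemma}\label{lem:quadric}
Let $z=(z_1,z_2,z_3,z_4)\in\F_q^4$.
\begin{enumerate}
\item[(i)] If $(z_1,z_2,z_3)\ne0$, then $\psi(\lambda)\widehat{A_\lambda}(z)\ge-2q$ and $\widehat B(z)=-1$.
\item[(ii)] If $(z_1,z_2,z_3)=0$ and $z_4\ne0$, then $|\widehat{A_\lambda}(z)|\le2q^2$ and $\widehat B(z)=q^3-1$.
\item[(iii)] We have $q^3-2q^2\le\widehat{A_\lambda}(0)=|A_\lambda|\le q^3$ and $\widehat B(0)=|B|=q^3-1$.
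\end{enumerate}
\end{lemma}
\begin{proof}
The claims about $B$ hold because $B\cup\{0\}$ is a subspace. Recall that the equation $w^2+hw=r$ has one solution $w\in\F_q$ if $h=0$, and $1+\psi(r/h^2)$ solutions otherwise. Counting points with $u\ne0$ and with $u=0$ separately gives $|Q_\lambda|=q^2+\psi(\lambda)q$. Summing over $t$ gives
\[
\widehat{A_\lambda}(z)=q\ell-|Q_\lambda|,
\]
where $\ell$ is the number of points of $Q_\lambda$ with $z_1u+z_2v+z_3w+z_4=0$. In (ii) we have $\ell=0$, and in (iii) we have $\ell=|Q_\lambda|$, so both follow. For (i) it suffices to prove that $\psi(\lambda)(\ell-q)\ge-1$.

Suppose that $z_1=z_2=0$. Then $w$ is fixed, and we count solutions of $uv=\lambda+w^2+w$. If the right-hand side is nonzero, then $\ell=q-1$. If it is zero, then $\ell=2q-1$ and $\psi(\lambda)=1$. The inequality holds in both cases.

Otherwise, by symmetry, assume that $z_2\ne0$ and write the plane as $v=au+cw+e$. We must count the pairs $(u,w)$ with
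\[
w^2+(1+cu)w=au^2+eu+\lambda.
\]
Therefore
\[
\ell-q=\sum_{u:\,1+cu\ne0}\psi\left(\frac{au^2+eu+\lambda}{(1+cu)^2}\right).
\]
Substitute $\tau=u/(1+cu)$, so that $1/(1+cu)=1+c\tau$. The values of $\tau$ are distinct and omit at most one element of $\F_q$. The summand becomes $\psi(\lambda)\chi(\tau)$, where
\[
\chi(\tau)=\psi\bigl(e\tau+(a+ec+\lambda c^2)\tau^2\bigr).
\]
In characteristic 2 the function $\chi$ is an additive character, so its sum over $\F_q$ is 0 or $q$. Omitting at most one term leaves at least $-1$, as required.
\end{proof}

\begin{theorem}\label{thm:unit}
For unweighted systems, there is a randomized polynomial-time algorithm that achieves ratio $m^{2/3}$ with probability at least $3/4$. For every $\eps\in(0,1/3)$ it is NP-hard to distinguish between unweighted systems with
\[
\ex(S)\ge m^{1-\eps}\qquad\text{and}\qquad\ex(S)\le m^{1/3+\eps}.
\]
Hence, for every fixed $\theta\in[0,2/3)$, it is NP-hard to approximate unweighted {\MLE} within $m^\theta$.
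\end{theorem}
\begin{proof}
Return the best of $48m^3$ random assignments. By Lemma~\ref{lem:cube}, with probability at least $1-e^{-2}$ its excess is at least $\ex(S)^{1/3}\ge\ex(S)/m^{2/3}$.

For the lower bound, take a Max Cut instance with $M$ edges and threshold $t<M$. Let $q$ be the least power of 2 with $q\ge(18M)^{\lceil1/\eps\rceil}$. Choose distinct elements $\lambda_1,\ldots,\lambda_M$ of trace 0 and distinct elements $\mu_1,\ldots,\mu_{2t+2}$ of trace 1. This is possible because $2t+2\le2M\le q/2$. Define
\[
f(x,z)=\sum_{j=1}^M\widehat{A_{\lambda_j}}(z)(y_j-1)+\sum_{i=1}^{2t+2}\widehat{A_{\mu_i}}(z)-\widehat B(z).
\]
The sets involved are disjoint and avoid 0. So all monomials in the expansion are distinct and nonconstant, and the system is unweighted. It has $q^3\le m\le5Mq^3$ equations and can be built in polynomial time.

We go through the three cases of Lemma~\ref{lem:quadric}, using $y_j-1\in\{0,-2\}$. In case (i), $\widehat{A_{\lambda_j}}(z)\ge-2q$ and $\widehat{A_{\mu_i}}(z)\le2q$, so
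\[
f\le4qM+4qM+1\le9qM.
\]
In case (ii), $f\le8Mq^2-q^3+1\le0$. In case (iii),
\[
\bigl|f(x,0)-q^3(2t+1-2\nu(x))\bigr|\le8Mq^2+1\le q^3/2.
\]
Thus $f(x,0)\ge q^3/2$ if $\nu(x)\le t$, and $f(x,0)<0$ otherwise.

By the choice of $q$ we have $18M\le m^\eps$. A {\sc yes}-instance therefore gives $\ex(S)\ge q^3/2\ge m/(10M)\ge m^{1-\eps}$, and a {\sc no}-instance gives $\ex(S)\le9qM\le m^{1/3+\eps}$. For the last assertion, choose $\eps$ with $2/3-2\eps>\theta$.
\end{proof}

The equations in this construction have $O(\log m)$ variables. Some growth is necessary, since ratio $O(\sqrt m)$ is achievable for bounded length \cite{HV}. For each fixed maximum weight $w\ge2$, Theorems~\ref{thm:bw} and~\ref{thm:unit} give hardness for all exponents below $\max\{2/3,\,1-O(1/w)\}$. We do not know the exact exponent for any such $w$.

\begin{thebibliography}{99}
\small

\bibitem{Barak} B. Barak, A. Moitra, R. O'Donnell, P. Raghavendra, O. Regev, D. Steurer, L. Trevisan, A. Vijayaraghavan, D. Witmer and J. Wright, Beating the random assignment on constraint satisfaction problems of bounded degree. \emph{APPROX/RANDOM 2015}; arXiv:1505.03424.

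\bibitem{BHIRW} N. Bitansky, P. Harsha, Y. Ishai, R.D. Rothblum and D.J. Wu, Dot-product proofs and their applications. \emph{FOCS 2024}.

\bibitem{BVM} A.E. Brouwer and H. Van Maldeghem, \emph{Strongly Regular Graphs}. Cambridge University Press, 2022.

\bibitem{CK} R. Calderbank and W.M. Kantor, The geometry of two-weight codes. \emph{Bull. London Math. Soc.} 18 (1986), 97--122.

\bibitem{CFG} R. Crowston, M. Fellows, G. Gutin, M. Jones, E.J. Kim, F. Rosamond, I.Z. Ruzsa, S. Thomass\'e and A. Yeo, Satisfying more than half of a system of linear equations over GF(2): a multivariate approach. \emph{J. Comput. Syst. Sci.} 80 (2014), 687--696; see also arXiv:1104.1135.

\bibitem{CGJ} R. Crowston, G. Gutin and M. Jones, Note on Max Lin-2 above average. \emph{Inform. Process. Lett.} 110 (2010), 451--454.

\bibitem{Dinur} I. Dinur, The PCP theorem by gap amplification. \emph{J. ACM} 54 (2007), Article 12.

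\bibitem{GS} A. Garcia and H. Stichtenoth, On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J. Number Theory} 61 (1996), 248--273.

\bibitem{GJS} M.R. Garey, D.S. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1 (1976), 237--267.

\bibitem{H00} J. H{\aa}stad, On bounded occurrence constraint satisfaction. \emph{Inform. Process. Lett.} 74 (2000), 1--6.

\bibitem{H01} J. H{\aa}stad, Some optimal inapproximability results. \emph{J. ACM} 48 (2001), 798--859.

\bibitem{HV} J. H{\aa}stad and S. Venkatesh, On the advantage over a random assignment. \emph{Random Structures Algorithms} 25 (2004), 117--149.

\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63 (2001), 512--530.

\bibitem{JMTZ} Z. Jin, A. Milojevi\'c, I. Tomon and S. Zhang, From small eigenvalues to large cuts, and Chowla's cosine problem. Preprint, 2025.

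\bibitem{KSE} M.J. Kramer, C. Schubert and J. Eisert, Approximability limits for bounded-degree max-LINSAT and implications for decoded quantum interferometry. arXiv:2606.13570, 2026.

\bibitem{MRS} M. Mahajan, V. Raman and S. Sikdar, Parameterizing above or below guaranteed values. \emph{J. Comput. Syst. Sci.} 75 (2009), 137--153.

\bibitem{NN} J. Naor and M. Naor, Small-bias probability spaces: efficient constructions and applications. \emph{SIAM J. Comput.} 22 (1993), 838--856.

\bibitem{Shum} K.W. Shum, I. Aleshnikov, P.V. Kumar, H. Stichtenoth and V. Deolalikar, A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert--Varshamov bound. \emph{IEEE Trans. Inform. Theory} 47 (2001), 2225--2241.

\bibitem{Trevisan} L. Trevisan, Non-approximability results for optimization problems on bounded degree instances. \emph{STOC 2001}, 453--461.

\end{thebibliography}

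\end{document}
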